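# On the exact conjugacy of redesigned sampled-data systems to their linearly controllable continuous-time limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-order-hold controller generally cannot reproduce the samples of a nonlinear continuous-time closed loop, because a Lie bracket obstructs the matching equation at third order in the sampling period. We show that, under a controllability hypothesis, a near-identity change of coordinates removes this obstruction completely. Let the plant and the feedback be smooth, and let the linearized plant be controllable along every closed-loop trajectory that stays in a given compact set. Then, for every small enough period, a smooth static single-rate feedback makes the exact discrete-time model smoothly conjugate on that set to the sampled continuous-time flow. The flow may be replaced by any smooth consistent discretization of it. For a globally asymptotically stable loop, the Kalman rank condition at the origin suffices. A bi-Lipschitz conjugacy to the flow holds for $C^2$ plants, locally Lipschitz feedback and fast nonuniform sampling, with laws that remember past sampling periods. Under the rank condition, this transfers asymptotic stability semiglobally, with no exponential stability assumption. Examples show that neither controllability nor, under nonuniform sampling, memory can be dropped.

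## 1. Introduction

A digital controller for a nonlinear plant is usually designed either on an approximate discrete-time (DT) model or by discretizing a continuous-time (CT) law. In both cases the loop that is implemented differs from the loop that was designed. Fast sampling recovers semiglobal practical stability (Nešić et al., 1999; Nešić and Teel, 2004). General results that recover asymptotic stability rely on local exponential stability (Lin, 2020; Proskurnikov, 2020). Vallarella and Haimovich (2022) relate the two loops through the CT limit of the digital law. They give equivalences for three stability properties under nonuniform sampling, each containing local exponential stability, and point out that asymptotic stability alone does not carry over.

Redesign tries to remove the difference between the two loops. Its ideal is a law that solves the *matching equation*, so that the sampled and CT states agree at the sampling instants. For single-input affine plants this requires a restrictive Lie bracket condition (Monaco and Normand-Cyrot, 2007). A one-step mismatch $O(T^3)$ in the period $T$ is always attainable for smooth data, but $O(T^4)$ generally is not (Grüne et al., 2008). Existing methods therefore use multirate control on structured plants (Tanasa et al., 2016), or concentrate on one Lyapunov or storage function (Nešić and Grüne, 2005; Mattioni et al., 2021). The last work matches a storage function whose derivative along the input field does not vanish away from the equilibrium. It recovers a discrete port-Hamiltonian structure up to $O(T^3)$.

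Coordinate changes have been used in related problems. Barbot et al. (1996) use period-dependent coordinates for approximate feedback linearization, and Jindal et al. (2023) construct approximate models that are feedback linearizable. Kazantzis (2001) conjugates an analytic DT closed loop to a stable linear map, locally and under nonresonance conditions. In numerical analysis, raising the order by conjugation is the *effective order* of Butcher (1969). Without control, a discretization is conjugate to the flow under suitable hyperbolicity assumptions (Garay, 1996), but in general it changes the dynamics (Fiedler and Scheurle, 1996).

This paper solves the matching equation exactly, up to a near-identity change of coordinates, for smooth loops and small periods. The result holds on any compact set in which the trapped trajectories have a controllable linearization. The controller is static, single-rate and smooth up to $T=0$. No hyperbolicity, nonresonance, stability or input-affine structure is assumed. We also treat nonuniform sampling, with laws that remember past periods. When the linearization at the origin is controllable, this gives a redesign version of the equivalence that is missing from Vallarella and Haimovich (2022): the one for asymptotic stability without an exponential rate.

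The proofs use several classical ideas. The matching problem is written as an invariance equation, as in sampled output regulation (Castillo et al., 1997). Controllability provides a right inverse of its linearization, in the spirit of Gromov (1986) and Coron (2007). The nonuniform case combines the Gramian gain of Cheng (1979) with a graph transform (Hirsch et al., 1977). The main difficulty is to obtain estimates of all orders that stay uniform as $T\to0$.

**Notation.** Smooth means $C^\infty$, $|\cdot|$ is the Euclidean or induced norm, and $\operatorname{Lip}$ is the Lipschitz constant. The class $\mathcal{KL}$ has its usual meaning. For a compact set $\mathcal X$, its closed $\delta$-neighborhood is $\mathcal X_\delta$. We write $\Psi_T:=\Psi(\cdot,T)$.

## 2. Problem statement

Consider a plant with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and a CT closed loop,
$$\dot x=f(x,u),\tag{1}$$
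$$\dot z=f(z,u_c(z))=:h(z).\tag{2}$$
The first assumption below holds throughout. The second is used only where stated.

**Assumption 2.1.** $f$ is $C^2$ and $u_c$ is locally Lipschitz.

**Assumption 2.2.** $f(0,0)=0$ and $u_c(0)=0$.

Let $H^e(z,t)$ be the flow of (2). The loop is globally asymptotically stable (GAS) if $|H^e(z,t)|\le\beta_c(|z|,t)$ for some $\beta_c\in\mathcal{KL}$, all $z$ and all $t\ge0$.

The sampling instants are $t_0=0$ and $t_{k+1}=t_k+T_k$, and we put $\bar T:=\sup_kT_k$. As in Vallarella and Haimovich (2022), the period $T_k>0$ is known at time $t_k$. Let $F^e(x,u,T)$ be the solution of (1) at time $T$, from $x$ and under the constant input $u$. Under zero-order hold, $x_{k+1}=F^e(x_k,u_k,T_k)$. A law $U(x,T)$ gives the exact closed-loop model $\bar F^e_U(x,T):=F^e(x,U(x,T),T)$.

**Definition 2.3.** A *target model* for a smooth loop (2) is a smooth map $G(z,T)$, defined near $\mathbb R^n\times\{0\}$, with $G(z,0)=z$ and $\partial_TG(z,0)=h(z)$.

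Examples are $H^e$, the Runge–Kutta models of (2), and the Euler model of (1) closed by any smooth law whose CT limit is $u_c$. We seek a law $U$ and coordinates $\Psi$ such that
$$\bar F^e_U(\Psi_T(z),T)=\Psi_T(G(z,T)).\tag{3}$$
The classical matching equation is the case $G=H^e$, $\Psi_T=\mathrm{id}$.

Put $A(z):=\partial_xf(z,u_c(z))$ and $B(z):=\partial_uf(z,u_c(z))$. Define $P$, $Y$ and the controllability Gramian $W$ by
$$
\begin{gathered}
\partial_tP(z,t)=-P(z,t)A(H^e(z,t)),\qquad P(z,0)=I,\\
Y(z,t):=P(z,t)B(H^e(z,t)),\qquad W(z,\tau):=\int_0^\tau Y(z,t)Y(z,t)^\top dt .
\end{gathered}\tag{4}
$$

**Definition 2.4.** A point $z$ is *linearly controllable* (LC) if $W(z,\tau)$ is defined and positive definite for some $\tau>0$. A compact set $\mathcal X$ is *admissible* if every point whose whole forward trajectory lies in $\mathcal X$ is LC.

**Lemma 2.5.** *The set of LC points is open. A point is LC whenever the closure of its forward trajectory contains an LC point. In particular, if (2) is GAS and $(A(0),B(0))$ is controllable, then every compact set is admissible.*

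The next property adapts semiglobal stability under varying sampling rate (SS-VSR) from Vallarella and Haimovich (2022). Here the laws may depend on past periods and on the set of initial conditions.

**Definition 2.6.** The loop is *SS-VSR by redesign* if there is $\beta\in\mathcal{KL}$ with the following property. For every $M>0$ there are $C,T^*>0$ and laws $u_k=U_k(x_k)$, determined by $T_0,\dots,T_k$, such that whenever $\bar T<T^*$:

i) $\operatorname{Lip}U_k\le C$ and $|U_k(x)-u_c(x)|\le C\bar T|x|$ on the ball $|x|\le\beta(M,0)$;

ii) the solutions satisfy $|x_k|\le\beta(|x_j|,t_k-t_j)$ for all $k\ge j\ge0$ and $|x_j|\le M$.

## 3. Main results

**Theorem 3.1** (Proof in Section 6.2). *Let $f$ and $u_c$ be smooth, let $G$ be a target model, and let $\mathcal X$ be admissible. There exist $T^*>0$ and smooth maps $U,\Psi$ on $\mathbb R^n\times[0,T^*)$ with the following properties.*

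*a) $U(\cdot,0)=u_c$ and $\Psi(\cdot,0)=\mathrm{id}$. Each $\Psi_T$ is a diffeomorphism of $\mathbb R^n$, equal to the identity outside $\mathcal X_1$.*

*b) Equation (3) holds for all $z\in\mathcal X$ and $T\in[0,T^*)$.*

*c) If Assumption 2.2 holds and $G(0,T)\equiv0$, then $U(0,T)\equiv0$ and $\Psi(0,T)\equiv0$.*

*Moreover, let $U^0,\Psi^0$ be smooth on $\mathbb R^n\times[0,1]$ and equal to $u_c,\mathrm{id}$ at $T=0$. Suppose they satisfy (3) up to $O(T^{q+1})$, locally uniformly in $z$, for an integer $q\ge1$. Then one can arrange $U=U^0+O(T^q)$ and $\Psi=\Psi^0+O(T^q)$ on $\mathcal X$. Property c) is retained if $U^0$ and $\Psi^0$ vanish at the origin.*

For $G=H^e$, Taylor expansion shows that the usual corrector $U^0=u_c+\frac T2Du_c\,h$, with $\Psi^0=\mathrm{id}$, has $q=2$. Every CT trajectory $z(t)$ in $\mathcal X$ therefore gives a sampled trajectory
$$x_k=\Psi_T(z(kT))=z(kT)+O(T^2),$$
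uniformly for all $k\ge0$.

In fact, on $\Psi_T(\mathcal X)$ the sampled loop is exactly the time-$T$ map of the vector field $h$ written in the new coordinates. If $h$ is Hamiltonian or port-Hamiltonian, so is that field. All first integrals and all weak Lyapunov functions are carried over at once by composition with $\Psi_T^{-1}$. Periodic orbits in $\mathcal X$ become invariant circles, and homoclinic loops in $\mathcal X$ do not split.

For other $G$, the theorem says that a smooth design made on an approximate model can be realized exactly on the true plant, on an admissible set and up to coordinates.

**Theorem 3.2** (Proof in Section 6.3). *Let Assumption 2.1 hold and let $\mathcal X$ be admissible. There exist $C,T^*>0$ such that every sampling sequence with $\bar T<T^*$ admits bi-Lipschitz homeomorphisms $\Psi_k$ of $\mathbb R^n$ and laws $U_k:\mathcal X_1\to\mathbb R^m$ with the following properties.*

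*a) $\Psi_0=\mathrm{id}$, and $U_k$ and $\Psi_{k+1}$ are determined by $T_0,\dots,T_k$.*

*b) For all $z\in\mathcal X$ and $k\ge0$,*
$$F^e\big(\Psi_k(z),U_k(\Psi_k(z)),T_k\big)=\Psi_{k+1}(H^e(z,T_k)).$$

*c) The following bounds hold:*
$$\sup|\Psi_k-\mathrm{id}|\le C\bar T^2,\quad \operatorname{Lip}(\Psi_k-\mathrm{id})\le C\bar T,\quad \sup|U_k-u_c|\le C\bar T,\quad\operatorname{Lip}U_k\le C.$$
*Under Assumption 2.2, also $\Psi_k(0)=0$ and $|U_k(x)-u_c(x)|\le C\bar T|x|$.*

*For a constant period, b) and c) can alternatively be achieved with $U_k$ and $\Psi_k$ independent of $k$.*

For stabilizing feedback, the hypothesis reduces to a rank test at one point.

**Theorem 3.3** (Proof in Section 6.4). *Let Assumptions 2.1 and 2.2 hold.*

*i) Suppose that $(A(0),B(0))$ is controllable. Then (2) is GAS if and only if it is SS-VSR by redesign. If $\beta_c$ is a $\mathcal{KL}$ bound for (2), the laws in Definition 2.6 can be chosen so that*
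$$|x_k|\le(1+C\bar T)\,\beta_c\big((1+C\bar T)|x_j|,\ t_k-t_j\big).\tag{5}$$
*For a small constant period, (5) holds with a static law, which can be taken smooth if $f$ and $u_c$ are smooth.*

*ii) Suppose that $f$ and $u_c$ are smooth and (2) is GAS. Let $\mathcal X$ be a closed ball of positive radius about the origin. Then $(A(0),B(0))$ is controllable if and only if conclusions a)–c) of Theorem 3.1 can be achieved for every target model with $G(0,T)\equiv0$.*

For a smooth GAS loop satisfying the rank condition, one static law can serve all bounded sets under periodic sampling. Take the pair $(U^j,\Psi^j)$ of Theorem 3.1 for the ball of radius $j$. On that ball, $U^j(\cdot,T)-u_c$ has Lipschitz constant $O(T)$, and so does $\Psi^j_T-\mathrm{id}$ on $\mathbb R^n$. Choose $\tau_j\downarrow0$ so that the pair is defined and both constants are at most $\sqrt T$ for $T\le\tau_j$. Use the $j$th pair for $T\in(\tau_{j+1},\tau_j]$. The resulting law satisfies the regularity and consistency conditions StL and StC of Vallarella and Haimovich (2022).

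Two restrictions in these theorems cannot be removed.

**Proposition 3.4** (Proof in Section 6.5).

*i) For $\dot x_1=x_2$, $\dot x_2=-x_1$, $\dot x_3=(u-x_1)^2$ with $u_c=x_1$, conclusions a) and b) of Theorem 3.1 cannot both hold for $G=H^e$ on the closed unit ball.*

*ii) The controllable linear plant $\dot x_1=x_2$, $\dot x_2=-x_1+x_2+u$ is made GAS by $u_c=-x_2-x_2^3$. Let $U(x,T)$ be any law that converges to $u_c$ uniformly near the origin as $T\to0$, and let $T^*>0$. There is $r>0$ such that, under $u_k=U(x_k,T_k)$, every $x_0\ne0$ is driven out of the ball of radius $r$ by some sequence of periods smaller than $T^*$.*

## 4. Example

We first compute the leading terms for a smooth input-affine plant $f=f_0(x)+g(x)u$. A dot denotes differentiation along $h$. Let
$$\bar u(z,T):=\int_0^1u_c(H^e(z,sT))\,ds.\tag{6}$$
Then $\bar u=u_c+\frac T2\dot u_c+\frac{T^2}6\ddot u_c+O(T^3)$. Expanding identity (17) below gives
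$$F^e(z,\bar u,T)-H^e(z,T)=-\tfrac{T^3}{12}(\dot g-Ag)\dot u_c+O(T^4).$$
This term is the bracket obstruction. With $\Psi_T=\mathrm{id}$, it can be cancelled only if it lies in the range of $g$.

Now use the coordinates $z+T^2\xi(z)$ and the input $\bar u+T^2\eta(z)$. This adds $T^3(A\xi+g\eta-\dot\xi)+O(T^4)$ to the mismatch in (3). The choice $\xi=-g\dot u_c/12$, $\eta=-\ddot u_c/12$ cancels the obstruction. Hence the following pair has $q=3$:
$$\Psi^0=z-\tfrac{T^2}{12}g\dot u_c,\qquad U^0=u_c+\tfrac T2\dot u_c+\tfrac{T^2}{12}\big(\ddot u_c+Du_c\,g\,\dot u_c\big).$$

Vallarella and Haimovich (2022) consider the GAS loop
$$\dot x_1=-2x_1-x_1^3+x_2,\qquad\dot x_2=x_2^2(1-x_2)+u,\qquad u_c=-2x_2,$$
and observe that its classical matching equation cannot be solved even up to $O(T^4)$. Its linearization at the origin is controllable. By Lemma 2.5 and Theorem 3.1, equation (3) with $G=H^e$ has an exact smooth solution on every ball, for small $T$. With $h_2(s):=-2s+s^2-s^3$, the solution can be chosen to satisfy
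$$
\begin{aligned}
U(x,T)&=-2x_2-Th_2(x_2)+\tfrac{T^2}{6}\big(2-h_2'(x_2)\big)h_2(x_2)+O(T^3),\\
\Psi(z,T)&=\big(z_1,\ z_2+\tfrac{T^2}{6}h_2(z_2)\big)+O(T^3).
\end{aligned}
$$

## 5. Conclusions

On compact sets whose trapped trajectories are linearly controllable, the effect of fast sampling on the state at the sampling instants can be absorbed entirely into the feedback law and a small change of coordinates. For GAS loops with a controllable linearization, this preserves asymptotic stability semiglobally, with essentially the same convergence estimate.

The exact laws are obtained as limits and require the plant model. Finite Taylor truncations guarantee only finite-order matching. We have not given numerical bounds on $T^*$.

## 6. Proofs

The letter $C$ denotes constants that may change from line to line. They never depend on the sampling periods or on iteration indices.

### 6.1. Proof of Lemma 2.5 and localization

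*Proof of Lemma 2.5.* Openness follows from continuous dependence on initial conditions. The identity $P(z,t+s)=P(z,t)P(H^e(z,t),s)$ gives
$$W(z,t+\tau)\ge P(z,t)\,W(H^e(z,t),\tau)\,P(z,t)^\top.$$
So $z$ is LC once its trajectory enters the open set of LC points. If the origin is an equilibrium, it is LC exactly when $(A(0),B(0))$ is controllable. ∎

Let $\mathcal X$ be admissible. Then $\mathcal X_\delta$ is admissible for some $\delta\in(0,1)$. Otherwise there would be non-LC points $z_i$ whose forward trajectories lie in $\mathcal X_{1/i}$. A limit point of the $z_i$ would have its forward trajectory in $\mathcal X$, and it would not be LC, by openness.

Choose a smooth $\theta:\mathbb R^n\to[0,1]$, supported in $\mathcal X_1$, with $\theta^{-1}(1)=\mathcal X_\delta$. Put
$$\tilde h:=\theta h,\qquad\tilde A:=\theta A,\qquad\tilde B:=\begin{bmatrix}\theta B&(1-\theta)I\end{bmatrix}.$$
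Thus we add $n$ fictitious inputs, which act only outside $\mathcal X_\delta$. Let $\varphi_t$ be the flow of $\tilde h$, and define $\tilde P,\tilde Y,\tilde W$ from these data as in (4).

**Lemma 6.1.** *There are $\tau,c>0$ such that $\tilde W(z,\tau)\ge cI$ for all $z\in\mathbb R^n$.*

*Proof.* If $\varphi_t(z)\in\mathcal X_\delta$ for all $t\ge0$, the modified and original data agree along this trajectory, and $z$ is LC. Otherwise $\tilde B(\varphi_t(z))$ has rank $n$ on some time interval. In both cases $\tilde W(z,\tau)>0$ for some $\tau$. By continuity in $z$ and monotonicity in $\tau$, one pair $\tau,c$ serves the compact set $\mathcal X_1$. Outside it, $\tilde W(z,\tau)=\tau I$. ∎

Write $F^e=x+T\hat f$, where
$$\hat f(x,u,T):=\int_0^1f(F^e(x,u,sT),u)\,ds.$$
On bounded sets and for small $T$, the map $\hat f$ is as smooth as $f$. Write also $G=z+T\hat g$.

Suppose starting maps $\Psi^0(z,T)$ and $V^0(z,T)$ are given, equal to $z$ and $u_c(z)$ at $T=0$. For $v=(v_1,v_2)\in\mathbb R^m\times\mathbb R^n$ and $|(\xi,v)|\le1$, define
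$$
\begin{aligned}
\Gamma_T(z)&:=z+T\theta(z)\hat g(z,T),\\
N(z,T,\xi,v)&:=\theta(z)\Big[\hat f\big(\Psi^0(z,T)+\xi,V^0(z,T)+v_1,T\big)-\frac{\Psi^0(G(z,T),T)-\Psi^0(z,T)}{T}\Big]\\
&\qquad+(1-\theta(z))v_2 .
\end{aligned}
$$
Terms multiplied by $\theta$ are extended by zero, and $T$ is restricted to a small compact interval $[0,T_{\max}]$. Then
$$\Gamma_T=\mathrm{id}+T\tilde h+O(T^2),\qquad\partial_\xi N(\cdot,0,0,0)=\tilde A,\qquad\partial_vN(\cdot,0,0,0)=\tilde B.\tag{7}$$

We will solve, on all of $\mathbb R^n$, the equation
$$\psi^+(\Gamma_T(z))=\psi(z)+TN(z,T,\psi(z),v(z)).\tag{8}$$
For $z\in\mathcal X$ we have $\theta(z)=1$, and (8) becomes
$$F^e\big(\Psi^0_T(z)+\psi(z),\,V^0(z,T)+v_1(z),\,T\big)=(\Psi^0_T+\psi^+)(G(z,T)).\tag{9}$$
The input is sought as a function of $z$ rather than of $x$. As a result, no unknown function is composed with another one.

### 6.2. Proof of Theorem 3.1

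If no pair $(U^0,\Psi^0)$ is prescribed, take $(u_c,\mathrm{id})$, which has $q=1$. Put $V^0(z,T):=U^0(\Psi^0(z,T),T)$. The numerator of the quotient in $N$ is smooth and vanishes at $T=0$. So $N$ is smooth, and all its derivatives are bounded. For small $T_{\max}$, each $\Gamma_T$ is a diffeomorphism.

For a function $a(z,T)$, put $(Sa)(z,T):=a(\Gamma_T(z),T)$. We seek $w=(\psi,v)$, depending on $(z,T)$, such that
$$\mathcal E(w):=\frac{\psi-S\psi}{T}+N(z,T,w)=0.$$
This is (8) with $\psi^+=\psi$. By hypothesis, $\mathcal E(0)=O(T^q)$.

Call $z$ a *rest point* if $\Gamma_T(z)=z$ and $N(z,T,0)=0$ for all $T$. All points outside $\mathcal X_1$ are rest points. So is the origin in case c). If $w$ vanishes at the rest points, so does $\mathcal E(w)$.

**Step 1: a solution to infinite order.** For smooth vector functions $\xi(z)$, put
$$\mathcal D\xi:=D\xi\,\tilde h-\tilde A\xi,\qquad(\Pi_t\xi)(z):=\tilde P(z,t)\,\xi(\varphi_t(z)).$$
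The operators $\Pi_t$ form a group, and $\frac{d}{dt}\Pi_t=\mathcal D\Pi_t$. Given a smooth $e(z)$, define $\eta_t$, $\eta$ and $\xi$ by
$$
\begin{gathered}
\eta_t(\varphi_t(z)):=\tilde Y(z,t)^\top\tilde W(z,\tau)^{-1}e(z),\\
\eta:=\int_0^\tau\eta_t\,dt,\qquad\xi:=-\int_0^\tau\!\!\int_0^t\Pi_s(\tilde B\eta_t)\,ds\,dt .
\end{gathered}
$$
Then $\int_0^\tau\Pi_t(\tilde B\eta_t)\,dt=e$, and hence
$$-\mathcal D\xi+\tilde B\eta=\int_0^\tau(\Pi_t-1)(\tilde B\eta_t)\,dt+\tilde B\eta=e.\tag{10}$$
The pair $(\xi,\eta)$ is smooth. It vanishes at the rest points if $e$ does.

If $w$ is smooth, $w(\cdot,0)=0$ and $p\ge1$, then (7) gives
$$\mathcal E\big(w+T^p(\xi,\eta)\big)=\mathcal E(w)+T^p(-\mathcal D\xi+\tilde B\eta)+O(T^{p+1}).$$
Using (10), we can therefore choose smooth $w_q,w_{q+1},\dots$ successively, all vanishing at the rest points, so that
$$\mathcal E\Big(\sum_{i=q}^pT^iw_i\Big)=O(T^{p+1})\quad\text{for every }p\ge q.$$

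Borel's construction, which multiplies each term by a suitable cutoff in $T$, gives a smooth $w^0$ with Taylor series $\sum T^iw_i$. It vanishes at the rest points. After reducing $T_{\max}$, the residual $E^0:=\mathcal E(w^0)$ is smooth and supported in $\mathcal X_1\times[0,T_{\max}]$. All its derivatives vanish at $T=0$.

**Step 2: a right inverse that is uniform in $T$.** For $T>0$ define
$$\|a\|_r:=\max_{|\gamma|+i\le r}\ \sup_z\big|\partial_z^\gamma(T\partial_T)^ia(z,T)\big|.$$
This is a function of $T$, and every estimate below is made at each fixed $T$. For $r\ge1$, Leibniz's rule gives
$$\|ab\|_r\le C_r\big(\|a\|_r\|b\|_{r-1}+\|a\|_{r-1}\|b\|_r\big),\qquad\|Ta\|_r\le C_rT\|a\|_r.\tag{11}$$
In the chain rule, the highest derivative of the inner function occurs linearly. So if $\Theta$ and all its derivatives are bounded,
$$\|\Theta(z,T,a)\|_r\le C_{r,\Lambda}(1+\|a\|_r)\quad\text{whenever }\|a\|_{r-1}\le\Lambda.\tag{12}$$

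We claim that, for all $r\ge0$,
$$\|S^ja\|_r\le C_r\|a\|_r\quad\text{whenever }|j|T\le\tau+2.\tag{13}$$
For $j\ge0$ write $\Gamma_T^j=\mathrm{id}+\gamma_j$. Then $\gamma_{j+1}=\gamma_j+T(\theta\hat g)(z+\gamma_j,T)$, so $\|\gamma_j\|_0$ is bounded. If $\|\gamma_j\|_{r-1}$ is bounded, (11) and (12) give
$$\|\gamma_{j+1}\|_r\le\|\gamma_j\|_r+C_rT(1+\|\gamma_j\|_r).$$
The discrete Gronwall inequality then bounds $\|\gamma_j\|_r$. Induction on $r$ and the chain rule give (13). The same argument applies to $j<0$, because $\Gamma_T^{-1}=\mathrm{id}+T\check g$ with $\check g$ smooth and compactly supported.

**Lemma 6.2.** *There is $\varepsilon>0$ with the following property. Let $w$ and $e$ be smooth on $\mathbb R^n\times(0,T')$, with $T'\le\varepsilon$ and $|w|\le\varepsilon$. The linearized equation $\mathcal E'(w)\Delta=e$ has a smooth solution $\Delta=R_we$ such that $\|R_we\|_0\le C\|e\|_0$ and, for $r\ge1$,*
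$$\|R_we\|_r\le C_{r,\Lambda}\big(\|e\|_r+\|w\|_r\|e\|_{r-1}\big)\quad\text{whenever }\|w\|_{r-1}\le\Lambda.\tag{14}$$
*If $e$ vanishes at the rest points, so does $R_we$.*

*Proof.* Put $a:=\partial_\xi N(z,T,w)$ and $b:=\partial_vN(z,T,w)$. For $\Delta=(\xi,\eta)$, the equation is
$$(\xi-S\xi)/T+a\xi+b\eta=e.$$
Let $Q:=(I+Ta)^{-1}=I+T\mu$, where $\mu:=-aQ$. Let $\hat b:=Qb$, and let $\Pi$ be the operator $\xi\mapsto Q\,S\xi$. Multiplied by $TQ$, the equation becomes
$$(1-\Pi)\xi=T(Qe-\hat b\eta).\tag{15}$$
We have $\Pi^j=P_jS^j$, where $P_0=I$ and $P_{j+1}=P_j(I+TS^j\mu)$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\tau]$ and $0$ on $[\tau+1,\infty)$. Put
$$Y_j:=P_jS^j\hat b,\qquad \mathcal W:=T\sum_{j\ge0}\chi(jT)\,Y_jY_j^\top .$$
By (7), the recursions for $\Gamma_T^j(z)$ and $P_j$ are Euler schemes for $\dot z=\tilde h(z)$ and $\dot P=-P\tilde A(z)$, with coefficients perturbed by $O(\varepsilon)$. Gronwall's inequality gives $Y_j=\tilde Y(z,jT)+O(\varepsilon)$, uniformly for $z\in\mathbb R^n$ and $jT\le\tau+1$. By Lemma 6.1, $\mathcal W\ge cI/2$ if $\varepsilon$ is small.

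Define
$$
\begin{gathered}
\eta_j:=S^{-j}\big(Y_j^\top\mathcal W^{-1}Qe\big),\qquad \eta:=T\sum_{j\ge0}\chi(jT)\,\eta_j,\\
\xi:=-T^2\sum_{j\ge0}\chi(jT)\sum_{i=0}^{j-1}\Pi^i(\hat b\eta_j).
\end{gathered}
$$
These sums are locally finite for $T>0$, hence smooth. Since $\Pi^j(\hat b\eta_j)=Y_jY_j^\top\mathcal W^{-1}Qe$, telescoping gives
$$(1-\Pi)\xi=T^2\sum_{j\ge0}\chi(jT)(\Pi^j-1)(\hat b\eta_j)=T(Qe-\hat b\eta),$$
which is (15). At a rest point, $(\xi,\eta)$ depends linearly on the value of $e$ at that point alone.

It remains to prove the estimates. Call a family of functions *tame* if it is uniformly bounded and, for each $r\ge1$, its norms $\|\cdot\|_r$ are at most $C_{r,\Lambda}(1+\|w\|_r)$ whenever $\|w\|_{r-1}\le\Lambda$. Its norms of order $r-1$ are then bounded in terms of $r$ and $\Lambda$.

By (11)–(13), the functions $\mu,Q,\hat b$ are tame, and so are products and the shifts occurring above. Next,
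$$\|P_{j+1}\|_r\le\|P_j\|_r+C_{r,\Lambda}T\big(\|P_j\|_r+\|P_j\|_{r-1}(1+\|w\|_r)\big).$$
Gronwall's inequality and induction on $r$ show that the $P_j$ with $jT\le\tau+2$ are tame.

We also have $\|\chi(jT)\|_r\le C_r$, because $T\partial_T$ acts on it as $s\partial_s$ acts on $\chi(s)$. Each summation has $O(1/T)$ terms and is accompanied by a factor $T$. Therefore $Y_j$ and $\mathcal W$ are tame, and so is $\mathcal W^{-1}$ by (12).

Finally, every summand in $\xi$ or $\eta$ is obtained from $e$ by a bounded number of shifts as in (13) and multiplications by tame functions. Thus (11) and (13) give the bound of order zero and (14). ∎

**Step 3: Newton's iteration.** Starting from $w^0$, put
$$E^k:=\mathcal E(w^k),\qquad\Delta^k:=-R_{w^k}E^k,\qquad w^{k+1}:=w^k+\Delta^k .$$
The singular term $(\psi-S\psi)/T$ is linear in $w$, so it does not appear in the Taylor remainder:
$$E^{k+1}=\int_0^1(1-s)\,\partial_w^2N(z,T,w^k+s\Delta^k)[\Delta^k,\Delta^k]\,ds.$$
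While the iterates are bounded by $\varepsilon$, there is a fixed $C_0$ with $\|\Delta^k\|_0\le C_0\|E^k\|_0$ and $\|E^{k+1}\|_0\le C_0\|E^k\|_0^2$. Choose $T^*\le\varepsilon$ so that, on $(0,T^*)$,
$$\|w^0\|_0+2C_0\|E^0\|_0\le\varepsilon,\qquad C_0\|E^0\|_0\le\tfrac12 .$$
By induction on $k$, all iterates are defined and vanish at the rest points, and the case $r=0$ of the following estimate holds:
$$\|E^k\|_r+\|\Delta^k\|_r\le C_r'\,2^{-k}\|E^0\|_r,\qquad k\ge0,\quad T\in(0,T^*).\tag{16}$$

We prove (16) for every $r$, with the same $T^*$. Assume it for $r-1$. Both $\|w^0\|_r$ and $\rho:=\|E^0\|_r$ are bounded on $(0,T^*)$, so $\|w^k\|_{r-1}$ is uniformly bounded. From (14), and from (11) and (12) applied to the remainder, we get a constant $K$ such that
$$
\begin{aligned}
\|\Delta^k\|_r&\le K\big(\|E^k\|_r+2^{-k}\rho\,\|w^k\|_r\big),\\
\|E^{k+1}\|_r&\le K2^{-k}\rho\,\big(1+\|w^k\|_r+\|\Delta^k\|_r\big).
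\end{aligned}
$$
Let $y_k:=1+\|w^k\|_r+K\|E^k\|_r$. The first inequality gives
$$1+\|w^k\|_r+\|\Delta^k\|_r\le(1+K2^{-k}\rho)\,y_k .$$
With the second, this yields $y_{k+1}\le(1+C2^{-k})y_k$. Hence $y_k$ is bounded uniformly in $k$ and $T$. The second inequality now gives $\|E^{k+1}\|_r\le C2^{-k}\rho$, and then the first gives $\|\Delta^k\|_r\le C2^{-k}\rho$. This proves (16).

Consequently $w:=w^0+\sum_k\Delta^k$ is smooth for $0<T<T^*$ and satisfies $\mathcal E(w)=0$. By Step 1,
$$\|w-w^0\|_r\le2C_r'\|E^0\|_r=O(T^p)\quad\text{for all }r\text{ and }p.$$
Since $T^i\partial_T^i$ is a polynomial in $T\partial_T$, every ordinary derivative of $w-w^0$ tends to zero uniformly as $T\to0$. Thus $w$ extends smoothly to $T=0$, and $w=O(T^q)$.

**Step 4: the feedback law.** Put $\Psi:=\mathrm{id}+\theta\,(\Psi^0-\mathrm{id})+\psi$. The map $\Psi_T-\mathrm{id}$ is supported in $\mathcal X_1$ and is $O(T)$ in $C^1$. After reducing $T^*$, each $\Psi_T$ is a diffeomorphism, and its inverse is jointly smooth in $(x,T)$. Define
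$$U(x,T):=(V^0+v_1)\big(\Psi_T^{-1}(x),T\big).$$
Property a) follows.

On $\mathcal X_\delta$ we have $\Psi=\Psi^0+\psi$. For small $T$, this set contains $G(\mathcal X,T)$ and $\Psi_T^{-1}(\mathcal X)$. So (9) gives b). In case c) the origin is a rest point, so $w(0,T)=0$, and c) follows. Finally, for $x\in\mathcal X$ and $z=\Psi_T^{-1}(x)$,
$$U(x,T)=U^0(x-\psi(z,T),T)+v_1(z,T)=U^0(x,T)+O(T^q).\qquad∎$$

### 6.3. Proof of Theorem 3.2

Apply Section 6.1 with $G=H^e$, $\Psi^0=\mathrm{id}$ and $V^0=\bar u$ from (6). Let $\mathcal B$ be a closed ball about the origin containing $\mathcal X_2$. On $\mathcal B$, the maps $\hat g$ and $\bar u$ are Lipschitz in $z$, uniformly in $T$. They equal $h+O(T)$ and $u_c+O(T)$, respectively.

**Step 1: the residual.** Put $y(s):=H^e(z,s)$ and $\nu(s):=u_c(y(s))-\bar u(z,T)$, so that $\int_0^T\nu\,ds=0$. The derivative of $s\mapsto F^e(y(s),\bar u,T-s)$ is $J(s)\nu(s)$, where
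$$J(s):=\partial_xF^e(y(s),\bar u,T-s)\int_0^1\partial_uf\big(y(s),\bar u+\sigma\nu(s)\big)\,d\sigma .$$
Therefore
$$H^e(z,T)-F^e(z,\bar u,T)=\int_0^T\big(J(s)-B(z)\big)\,\nu(s)\,ds.\tag{17}$$
On $\mathcal B$, both factors in the integrand are $O(T)$ and have bounded Lipschitz constants in $z$. Their product is thus $O(T^2)$, with Lipschitz constant $O(T)$. It follows that
$$\sup|N(\cdot,T,0,0)|\le CT^2,\qquad\operatorname{Lip}N(\cdot,T,0,0)\le CT.\tag{18}$$

**Step 2: a contracting gain.** Let $L$ bound $\operatorname{Lip}(\theta\hat g(\cdot,T))$. For $LT\le1/2$, the map $\Gamma_T$ is a homeomorphism and
$$|z-z'|\le e^{2LT}|\Gamma_T(z)-\Gamma_T(z')|.\tag{19}$$
Put $\alpha:=2L+2$ and
$$W_\alpha(z):=\int_0^\tau e^{-2\alpha t}\,\tilde Y\tilde Y^\top dt,\qquad\kappa:=-\tfrac12\tilde B^\top W_\alpha^{-1},\qquad A_\kappa:=\tilde A+\tilde B\kappa .$$
These functions are bounded and Lipschitz, and $W_\alpha$ is uniformly positive definite by Lemma 6.1. The norms $|\xi|_z:=(\xi^\top W_\alpha(z)^{-1}\xi)^{1/2}$ are thus uniformly equivalent to $|\xi|$ and depend on $z$ in a Lipschitz way.

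We have
$$W_\alpha(\varphi_t(z))=e^{2\alpha t}\tilde P(z,t)^{-1}\Big[\int_t^{t+\tau}e^{-2\alpha s}\tilde Y(z,s)\tilde Y(z,s)^\top ds\Big]\tilde P(z,t)^{-\top}.$$
Differentiate in $t$ and drop the positive semidefinite term coming from the upper limit. This gives
$$\dot W_\alpha\ge2\alpha W_\alpha+\tilde AW_\alpha+W_\alpha\tilde A^\top-\tilde B\tilde B^\top=2\alpha W_\alpha+A_\kappa W_\alpha+W_\alpha A_\kappa^\top .$$
So the solutions of $\dot\xi=A_\kappa(\varphi_t(z))\xi$ satisfy $|\xi(T)|_{\varphi_T(z)}\le e^{-\alpha T}|\xi(0)|_z$. Since $\Gamma_T=\varphi_T+O(T^2)$, we get
$$|(I+TA_\kappa(z))\xi|_{\Gamma_T(z)}\le(e^{-\alpha T}+CT^2)|\xi|_z .$$

Define $\Xi_T(z,\xi):=\xi+TN(z,T,\xi,\kappa(z)\xi)$ for small $\xi$. Because $\hat f$ is $C^2$,
$$\partial_\xi\Xi_T=I+TA_\kappa(z)+O(T^2+T|\xi|),$$
and this derivative has Lipschitz constant at most $CT$ in $z$. Together with (18), this gives an $\varepsilon>0$ such that, for $T,|\xi|,|\xi'|\le\varepsilon$,
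$$
\begin{aligned}
|\Xi_T(z,\xi)-\Xi_T(z,\xi')|_{\Gamma_T(z)}&\le e^{-(2L+1)T}|\xi-\xi'|_z,\\
|\Xi_T(z,0)|&\le CT^3,\\
|\Xi_T(z,\xi)-\Xi_T(z',\xi)|&\le CT(T+|\xi|)\,|z-z'| .
\end{aligned}\tag{20}
$$

**Step 3: the graph transform.** Define $\mathcal T_T$ by $(\mathcal T_T\psi)(\Gamma_T(z)):=\Xi_T(z,\psi(z))$. Let $\mathcal S$ be the set of maps $\psi:\mathbb R^n\to\mathbb R^n$ such that, for all $z,z'$,
$$|\psi(z)|_z\le C_1\bar T^2,\qquad|\psi(z)-\psi(z')|_z\le C_2\bar T|z-z'|.$$
Suppose $T\le\bar T\le\min\{\varepsilon,1\}$, $\psi\in\mathcal S$ and $\sup|\psi|\le\bar T$. By (19) and (20), $\mathcal T_T\psi$ satisfies the same two inequalities with $C_1\bar T^2$ and $C_2\bar T$ replaced by
$$e^{-T}C_1\bar T^2+C'T\bar T^2\qquad\text{and}\qquad e^{-T}C_2\bar T+C'T\bar T.$$
Here $C'$ does not depend on $C_1$ or $C_2$. Take $C_1=C_2=2C'$. Then take $T^*$ so small that $\sup|\psi|\le\bar T$ and $\operatorname{Lip}\psi\le1/2$ on $\mathcal S$. Since $1-e^{-T}\ge T/2$, every $\mathcal T_T$ with $T\le\bar T<T^*$ maps $\mathcal S$ into itself.

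Put $\psi_0:=0$, $\psi_{k+1}:=\mathcal T_{T_k}\psi_k$ and $\Psi_k:=\mathrm{id}+\psi_k$. Each $\Psi_k$ is a bi-Lipschitz homeomorphism. Let $\kappa_1$ consist of the first $m$ rows of $\kappa$. For $x\in\mathcal X_1$, put $z:=\Psi_k^{-1}(x)\in\mathcal B$ and
$$U_k(x):=\bar u(z,T_k)+\kappa_1(z)\psi_k(z).$$
Property a) holds by construction, and b) is (9). The bounds in c) follow from $\psi_k\in\mathcal S$ and
$$|U_k(x)-u_c(x)|\le|\bar u(z,T_k)-u_c(z)|+C|\psi_k(z)|.$$
Under Assumption 2.2 we have $\Gamma_T(0)=0$ and $\Xi_T(0,0)=0$, so $\psi_k(0)=0$. Both terms on the right are then at most $C\bar T|z|\le2C\bar T|x|$.

For a constant period $T$, (20) makes $\mathcal T_T$ a contraction of $\mathcal S$ in the complete metric $\sup_z|\psi(z)-\psi'(z)|_z$. Its fixed point $\lim_k\psi_k$ gives a law and coordinates independent of $k$. ∎

### 6.4. Proof of Theorem 3.3

*i)* Let (2) be GAS and put $\beta(r,t):=2\beta_c(2r,t)$. Given $M$, let $\mathcal X$ be the closed ball of radius $\beta(M,0)$. It is admissible by Lemma 2.5, so Theorem 3.2 applies. After enlarging $C$ and reducing $T^*$,
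$$|\Psi_k(z)|\le(1+C\bar T)|z|,\qquad|\Psi_k^{-1}(x)|\le(1+C\bar T)|x|,\qquad C\bar T\le1 .$$
If $|x_j|\le M$, the CT trajectory from $z_j:=\Psi_j^{-1}(x_j)$ stays in $\mathcal X$. By property b), $x_k=\Psi_k(H^e(z_j,t_k-t_j))$ for all $k\ge j$. This gives (5) and, with property c), SS-VSR by redesign. The same argument applies to the static laws of Theorems 3.1 and 3.2.

Conversely, assume SS-VSR by redesign. Fix $x_0$ and $t>0$, and use the constant period $T=t/k$ with $k$ large. The states are bounded by $\beta(|x_0|,0)$ and satisfy $x_{i+1}=x_i+Th(x_i)+O(T^2)$. By Arzelà–Ascoli and uniqueness, their linear interpolants converge on $[0,t]$ to the solution of (2) as $k\to\infty$. Hence $|H^e(x_0,t)|\le\beta(|x_0|,t)$.

*ii)* Controllability is sufficient by Lemma 2.5 and Theorem 3.1. If it fails, $A(0)$ has a left eigenvector that annihilates $B(0)$. Let $\lambda$ be its eigenvalue. For any smooth law with $U(0,T)=0$, the Jacobian of $\bar F^e_U$ at the origin is
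$$e^{TA(0)}+\int_0^Te^{sA(0)}B(0)\,ds\ \partial_xU(0,T),$$
and it has the eigenvalue $e^{\lambda T}$.

Take the target $G(z,T):=e^{-T^2}H^e(z,T)$. Its Jacobian at the origin has the eigenvalues $e^{\lambda_iT-T^2}$, where the $\lambda_i$ are the eigenvalues of $Dh(0)$. Under a)–c), the two Jacobians are similar. For small $T>0$ this forces $T=\lambda_i-\lambda$ for some $i$. That is possible for only finitely many $T$, a contradiction. ∎

### 6.5. Proof of Proposition 3.4

*i)* The radius $|(x_1,x_2)|$ is constant under any input. No nonzero sinusoid is constant on an interval. So for each $T>0$ there is $c_T>0$ such that one hold increases $x_3$ by at least $c_T(x_1^2+x_2^2)$, whatever the input value. Every sampled trajectory with $(x_1,x_2)\ne0$ is therefore unbounded.

The CT trajectory from $(1,0,0)$ stays in the unit ball. For small $T$, a) and b) would map it to a bounded sampled trajectory with $(x_1,x_2)\ne0$, which is impossible.

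*ii)* The CT loop is $\dot x_1=x_2$, $\dot x_2=-x_1-x_2^3$, which is GAS by LaSalle's principle. Fix $T\in(0,T^*)$ and write $F^e(x,u,T)=e^{AT}x+b_Tu$.

Choose a unit vector $\ell\perp b_T$ and put $p(s):=e^{A^\top s}\ell$. Then $\frac d{ds}|p|^2=2p_2^2$. Also $p_2\not\equiv0$, because $\dot p_2=p_1+p_2$ and $p\ne0$. Hence $|p(T)|>1$. Fix $\sigma\in(1,|p(T)|)$ and define the open cone
$$\mathcal C:=\{x:\ |p(T)^\top x|>\sigma|x|\}.$$
For $x\in\mathcal C$ and every $u$,
$$|F^e(x,u,T)|\ge|\ell^\top F^e(x,u,T)|=|p(T)^\top x|>\sigma|x| .$$

Choose $r$ with $r^2\le1/2$ and $e^{-2\pi r^2}>\sigma^{-1/2}$, and such that $U$ converges uniformly to $u_c$ on the ball of radius $2r$. For $0<|x|\le r$, the CT loop has angular speed at least $1/2$, and $-r^2\le\frac d{dt}\log|x|\le0$. So from any $0<|x_0|\le r$ it reaches $\mathcal C$ within time $2\pi$, with norm greater than $\sigma^{-1/2}|x_0|$.

These conditions are open. The sampled loop therefore meets them too, after finitely many sufficiently short periods. One further period of length $T$ gives a norm greater than $\sigma^{1/2}|x_0|$. Repeating this cycle drives the state out of the ball of radius $r$. ∎
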